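# Worst-Case Tightness of the Lifted Relaxation of Quadratic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kezurer, Kovalsky, Basri and Lipman introduced a semidefinite relaxation, QAM-SDP, for matching $k$ out of $n$ points between two shapes, and found it nearly exact in experiments. We determine its worst-case behavior for nonnegative affinities, up to logarithmic factors. Its value never exceeds the optimum by more than a factor $O(\min\{k,n^{2/3}\})$. For every $2\le k\le n^{2/3}$ this is attained, up to $O(\log^5 n)$, by the isometric matching functional with a small bandwidth on point sets in dimension $O(\log^2 n)$. The examples survive the addition of all valid linear inequalities of small support.

A polynomial gap also occurs in three dimensions. For full matchings of two independent uniform samples of the sphere, with bandwidth $n^{-3/2}$, the gap is $\Omega(n^{1/4}/\log^5 n)$ with high probability.

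## 1. Introduction

A convex relaxation of a correspondence problem provides a candidate matching and an upper bound on the quality of every matching. Its usefulness as a certificate depends on how far that bound can lie from the truth.

We study this question for Quadratic Assignment Matching (QAM),
$$\mathrm{OPT}=\max_{X\in\Pi_n^k}\ [X]^TW[X],$$
where $\Pi_n^k$ is the set of $n\times n$ sub-permutations with $k$ ones and $[X]$ is the column stack of $X$. Kezurer et al. [KKBL15] lifted this problem to a semidefinite program, QAM-SDP. They proved it tighter than the spectral and doubly-stochastic relaxations, and in most of their experiments it was exact. Their analysis compares feasible sets, and leaves open the size of the *gap* $\mathrm{SDP}/\mathrm{OPT}$.

In this paper we show that the largest gap, over all $k$ and all nonnegative $W$, is $n^{2/3}$ up to a factor $O(\log^5n)$. The upper bound holds for every $k$ (Theorem 1). The lower bound uses the isometric matching functional of [KKBL15] on Euclidean point sets of dimension $O(\log^2 n)$, with a small bandwidth (Theorem 2). In a fixed dimension depending on $\delta>0$, the same construction gives $n^{2/3-\delta}$. These examples also limit the strategy of tightening the program by additional linear constraints (Proposition 1).

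Lastly, we consider uniform samples of the sphere, the distribution from which the synthetic experiments of [KKBL15] start. For two independent samples, $k=n$ and bandwidth $n^{-3/2}$, the gap is polynomial with high probability (Theorem 3).

## 2. Previous work

**Semidefinite relaxations of matching.** Lifted relaxations of quadratic assignment go back to [ZKRW98], and [KKBL15] treat sub-permutations. Sufficient conditions for exactness in the case $k=n$ are given in [Lin24, CS24]. They do not bound the gap when exactness fails.

**Approximation.** For $k=n$ and a nonnegative product $W=A\otimes B$, [MMS14] prove a gap of $O(\sqrt n)$ for a linear relaxation, improving on [NS09]. We borrow their division into heavy and light terms. The isometric functional is not of product form, and for general $W\ge0$ we know of no published bound below the elementary $O(k)$.

The exponent $1/3$, in a problem size $N$ that here equals $n^2$, appears in algorithms for densest $k$-subgraph [FKP01] and label cover [CHK11]. These balance several procedures, as our proof does. They compare their output with the integer optimum, whereas we must compare with the semidefinite value.

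**Lower bounds.** Feige and Seltser [FS97] obtained a gap of order $N^{1/3}$ for a semidefinite relaxation of densest $k$-subgraph. Our fractional solutions follow the pattern used for random graphs in [BCG\*12]: a diagonal term, a constant term, and a scaled adjacency matrix. Two further difficulties arise here. The solution must obey the matching constraints, and the $n^4$ affinities must come from distances between only $2n$ points.

## 3. Problem statement

Let $2\le k\le n$. A *cell* is a pair $i=(q,r)\in[n]^2$, and a *line* is a row or column of cells. Distinct cells *conflict* if they share a line and are *compatible* otherwise. A *matching* is a set of pairwise compatible cells. Write $a(\lambda)=\sum_{i\in\lambda}a_i$ and
$$P=\Big\{a\ge0:\ a(\lambda)\le1\text{ for all lines }\lambda,\ \sum_i a_i\le k\Big\}.$$
By integrality of network flows, $P$ is the convex hull of the matchings with at most $k$ cells.

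Throughout, $W$ is symmetric and entrywise nonnegative. Hence OPT is also the maximum over matchings with at most $k$ cells. For shapes $\{p_q\}$ and $\{p'_r\}$, the *isometric functional* with bandwidth $\sigma$ is
$$W_{(q,r),(s,t)}=\exp\Big(-\big(\|p_q-p_s\|-\|p'_r-p'_t\|\big)^2/\sigma^2\Big).\tag{1}$$

QAM-SDP [KKBL15, Eq. (7)] maximizes $\langle W,Y\rangle=\operatorname{tr}(WY)$ subject to
$$\begin{gathered}Y\succeq xx^T,\qquad x\in P,\qquad \sum_i x_i=\operatorname{tr}Y=k,\qquad \sum_{i,j}Y_{ij}=k^2,\\ 0\le Y_{ij}\le\min\{x_i,x_j\},\qquad Y_{ij}=0\ \text{ if } i,j\text{ conflict}.\end{gathered}\tag{2}$$
We denote its value by SDP. The constraints force $Y_{ii}=x_i$. They also force $Y\mathbf 1=kx$, since $Y-xx^T\succeq0$ has entry sum zero. We write $Y_{ij}=\langle v_i,v_j\rangle$, so that $\|v_i\|^2=x_i$ and the vectors on each line are orthogonal.

Set $u=k/n^2$, and note that $u\mathbf 1\in P$. The letter $J$ denotes an all-ones matrix. The letters $C,c$ denote positive absolute constants that may change between occurrences.

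## 4. An upper bound on the gap

**Theorem 1** For all $2\le k\le n$ and all symmetric $W\ge0$,
$$\mathrm{SDP}\le C\min\{k,n^{2/3}\}\,\mathrm{OPT}.$$

The diagonal of $W$ contributes $\sum_i W_{ii}x_i\le\mathrm{OPT}$ to the relaxation, and conflicting pairs contribute nothing. In this section we may therefore assume that $W$ is supported on compatible pairs. Define
$$\beta=\max_{a,b\in P}a^TWb.$$

### 4.1. Rounding and splitting

The proof uses two lemmas, which are proved in Appendix A.

**Lemma 1** (a) $\beta\le48\,\mathrm{OPT}$.

(b) Suppose that $x\in P$, that $y^l\in P$ for every cell $l$, and that $\sum_lx_ly^l\in P$. Then $\sum_{i,l}W_{il}\,x_ly^l_i\le36\beta$.

We would like to read column $l$ of $Y$, divided by $x_l$, as a fractional matching conditioned on $l$. For $k<n$, the program (2) does not list the line constraints that this requires. Positive semidefiniteness supplies a substitute.

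**Lemma 2** Every feasible $Y$ can be written as $T+T^T$, where $T_{il}=x_ly^l_i$ and $y^l\in P$ for every $l$.

### 4.2. Proof of Theorem 1

We have $\langle W,Y\rangle=2\langle W,T\rangle$. Each single cell belongs to $P$, so
$$\langle W,T\rangle=\sum_lx_l\,e_l^TWy^l\le k\beta .$$
By Lemma 1(a), it remains to show $\langle W,T\rangle\le46n^{2/3}\beta$. Put $\rho=n^{2/3}$. We bound three groups of terms.

*Heavy terms.* In each row $i$ of $T$, collect mass in decreasing order of $W_{il}$ until the total is $\rho x_i$, using the last entry fractionally. Let $\tau_i$ be the last value of $W_{il}$ used. If the row has total at most $\rho x_i$, take all of it and put $\tau_i=0$. The collected matrix $\hat T$ satisfies $0\le\hat T\le T$ and
$$\hat T\mathbf 1\le\rho x,\qquad \hat T_{il}=T_{il}\ \text{ if }W_{il}>\tau_i,\qquad \langle W,\hat T\rangle\ge\rho\sum_ix_i\tau_i .$$
Lemma 1(b) applies to the vectors $\hat T_{\cdot l}/(\rho x_l)$, taken to be zero when $x_l=0$. It gives $\langle W,\hat T\rangle\le36\rho\beta$. Thus the terms with $W_{il}>\tau_i$ contribute at most $36\rho\beta$, and
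$$\sum_ix_i\tau_i\le36\beta.\tag{3}$$

*Weakly correlated terms.* The terms with $y^l_i\le\rho u$ contribute at most $\rho\,(u\mathbf 1)^TWx\le\rho\beta$.

*Remaining terms.* Let $\tilde W_{il}=W_{il}$ if $W_{il}\le\tau_i$ and $y^l_i>\rho u$, and let $\tilde W_{il}=0$ otherwise. Rows with $\tau_i=0$ vanish and are omitted below. By definition,
$$\frac{\tilde W_{il}}{\tau_i}\le\frac{y^l_i}{\rho u}.\tag{4}$$
Put $w_i=\sum_l\tilde W_{il}v_l$. Since $T\le Y$, Cauchy–Schwarz gives
$$\langle\tilde W,T\rangle\le\sum_i\langle v_i,w_i\rangle\le\Big(\sum_ix_i\tau_i\Big)^{1/2}\Big(\sum_i\frac{\|w_i\|^2}{\tau_i}\Big)^{1/2}.\tag{5}$$
The expression $\|w_i\|^2=\sum_{j,l}\tilde W_{ij}\tilde W_{il}Y_{jl}$ is symmetric in $j$ and $l$, so we may replace $Y$ in it by $2T$. Using (4),
$$\sum_i\frac{\|w_i\|^2}{\tau_i}=2\sum_lx_l\sum_{i,j}\frac{\tilde W_{il}}{\tau_i}\tilde W_{ij}y^l_j\le\frac{2}{\rho u}\sum_lx_l\,(y^l)^TWy^l\le\frac{2n^2\beta}{\rho}.$$
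Together with (3) and (5), this gives $\langle\tilde W,T\rangle\le(72n^2/\rho)^{1/2}\beta\le9\rho\beta$. The three groups total at most $46\rho\beta$. □

The entrywise constraints in (2) are essential. Consider the weaker relaxation [KKBL15, Eq. (6)], which keeps only $Y\succeq xx^T$, the constraints on $x$, and $\operatorname{tr}Y=k$. Let $W$ indicate the compatible pairs with one cell in each of rows 1 and 2. Then $\mathrm{OPT}=2$. Taking $x=u\mathbf 1$ and placing the remaining trace on the top eigenvector of $W$ gives a relaxed value of at least $(k-1)(n-1)$.

## 5. Euclidean shapes that attain the bound

**Theorem 2** Let $n$ be sufficiently large, let $2\le k\le n$, and let $h$ be an integer with $16\le h\le\log_2n$. There are two $n$-point sets in $\mathbb R^{2h^2+4}$ and a bandwidth $\sigma>0$ for which the functional (1) satisfies
$$\mathrm{OPT}\le5hk,\qquad \mathrm{SDP}\ge\frac{c\,k\min\{k,\ n/\sqrt k\}}{h^3\,n^{9/h}\log n}.$$

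With $h=\lfloor\log_2n\rfloor$, the gap is at least $c\min\{k,n/\sqrt k\}/\log^5n$. This matches Theorem 1, up to logarithms, whenever $k\le n^{2/3}$. In that range the relaxation is within logarithmic factors of the trivial bound $k^2$, which is the score of two congruent $k$-point subsets. With $h$ fixed and $k=\lfloor n^{2/3}\rfloor$, the gap is $n^{2/3-9/h-o(1)}$ or more.

### 5.1. Completion to a feasible point

The following lemma handles the constraints (2) for both of our examples. It is proved in Appendix B.

**Lemma 3** Let $n\ge4$, and let $H\ge0$ be symmetric and supported on compatible pairs. Suppose that, for some $D,\Lambda>0$,

- $\sum_{j\in\lambda}H_{ij}\le D$ for every cell $i$ and line $\lambda$;
- $z^THz\ge-\Lambda\|z\|^2$ whenever all line sums of $z$ vanish.

Put $\varepsilon=c_0/(\Lambda+Dn/k)$, where $c_0>0$ is a small absolute constant. Then (2) has a feasible point with $x=u\mathbf 1$ such that, for all compatible $i,j$,
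$$\varepsilon uH_{ij}\le Y_{ij}\le\varepsilon uH_{ij}+4u^2.$$
Moreover, $\sum_{j\in\lambda}Y_{ij}\le x_i$ for all $i$ and $\lambda$.

### 5.2. Colors with limited independence

Put $d=h^2$ and $b=\lceil n^{1/h}\rceil$. Choose a prime $K$ with $kn^{8/h}\le K\le4kn^{8/h}$. In particular, $b\le K$.

Choose $a_1,\dots,a_n\in\{0,\dots,b-1\}^d$ so that any $h$ of them are linearly independent modulo $K$. This can be done greedily. Each step must avoid at most $n^{h-1}$ subspaces of dimension at most $h-1$. Each such subspace contains at most $b^{h-1}$ points of the box, and $b^d\ge n^{h-1}b^h$.

Split $[n]$ into sets $L,R$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Call a pair *crossing* if it has one element in each. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{0,\dots,K-1\}^d$. For a crossing pair, define
$$g(q,s)=\langle a_q,\xi_s\rangle+\langle\xi_q,a_s\rangle,\qquad \chi(q,s)=g(q,s)\bmod K.$$
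We call $\chi(q,s)$ its *color*. Define $g'$ and $\chi'$ in the same way from independent vectors $\xi'_r$. Linear independence yields the following property, and its analogue for $\chi'$.

**(I)** Given all the vectors except $\xi_s$, any $h$ of the colors $\chi(q,s)$ at $s$ are independent and uniform.

Two cells $(q,r),(s,t)$ *agree* if $\{q,s\}$ and $\{r,t\}$ are crossing and $\chi(q,s)=\chi'(r,t)$. Let $M$ be the indicator matrix of agreement, with rows indexed by $L\times L$ and columns by $R\times R$. Put $D=\lceil n/k\rceil+h$. The next lemma is proved in Appendix C.

**Lemma 4** With probability at least $1-n^{-3}$, all of the following hold.

1. In each of $\chi,\chi'$, every color occurs at most $D$ times at any one index.
2. $\|M-J/K\|\le\Lambda:=C\sqrt{Dn}\log n$, where we take $C\ge1$.
3. Every matching with at most $k$ cells contains at most $2hk$ unordered agreeing pairs.

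### 5.3. Proof of Theorem 2

*Choice of an outcome.* Let $F$ count the quadruples with $q,r\in L$, $s,t\in R$ and $g(q,s)=g'(r,t)$ as integers. For a uniformly random quadruple, $g(q,s)$ and $g'(r,t)$ are independent and identically distributed on at most $2dbK$ values. Hence
$$\mathbb EF\ge\frac{|L|^2|R|^2}{2dbK}.$$
Also $F\le|L|^2|R|^2$ always, and $2dbK\le n^2$ for large $n$. Some outcome therefore satisfies the conclusions of Lemma 4 together with
$$F\ge\frac{|L|^2|R|^2}{4dbK}\ge\frac{c\,n^4}{h^2kn^{9/h}}.\tag{6}$$
Fix such an outcome.

*The shapes.* For $q\in L$ and $s\in R$, set
$$p_q=(a_q,\ \xi_q,\ \omega_q,\ 0),\qquad p_s=(\xi_s,\ a_s,\ 0,\ \omega_s),$$
where the $\omega$'s and the zeros lie in $\mathbb R^2$. Define the second shape likewise from $\xi'$. Choose the lengths of the $\omega$'s to be positive and to give all $2n$ points a common norm $\kappa$. Choose their directions independently and uniformly.

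A crossing pair has squared distance $2\kappa^2-2g(q,s)$. The distance of a non-crossing pair has a continuous distribution, so almost surely it differs from every distance in the other shape. Fix directions with this property.

For compatible cells, $W_{ij}=1$ now holds exactly when both pairs are crossing and $g=g'$. Such cells agree. Take $\sigma$ so small that all other compatible pairs have $W_{ij}\le1/n$. By Lemma 4(3),
$$\mathrm{OPT}\le k+4hk+k^2/n\le5hk.$$

*The fractional solution.* Let $H$ equal $M$ between $L\times L$ and $R\times R$, extended symmetrically. Let it equal $1/K$ on all other compatible pairs. Its line sums are at most $D+n/K\le2D$.

The matrix $H$ is the sum of $K^{-1}(J-I)\otimes(J-I)$ and a symmetric matrix of norm $\|M-J/K\|$. The first summand acts as $K^{-1}I$ on vectors with zero line sums. Lemma 3 therefore applies with parameters $2D$ and $\Lambda$. Since $D\le Chn/k$,
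$$\varepsilon\ge\frac{c}{h\log n\,\big(n/\sqrt k+n^2/k^2\big)}.$$
Each quadruple counted by $F$ has $W_{ij}=H_{ij}=1$, so $\mathrm{SDP}\ge\varepsilon uF$. Substituting (6) completes the proof. □

### 5.4. Tightening the relaxation

Kezurer et al. observe that any linear constraint valid for all lifted sub-permutations $([X],[X][X]^T)$ may be added to the program. A large family of such constraints does not help on our examples.

**Proposition 1** Theorem 2 remains true if (2) is supplemented by all of the following:

- the inequalities $\sum_{j\in\lambda}Y_{ij}\le x_i$;
- every valid linear inequality that involves only variables $x_i,Y_{ij}$ with $i,j\in S$, for some set $S$ of at most $cn/\sqrt k$ cells.

**Proof** The first family is covered by Lemma 3. For the second, note that $\Lambda\ge n/\sqrt k$ and $H_{ij}\le1$. Hence the point constructed above has $Y_{ij}\le Cu\sqrt k/n$ for $i\ne j$. If $c$ is small, then
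$$\sum_{j\in S\setminus\{i\}}Y_{ij}\le x_i,\qquad\sum_{i\in S}x_i\le1,\qquad|S|<n-2.$$

Define a random subset of $S$ as follows. Each compatible pair $\{i,j\}$ has probability $Y_{ij}$. Each singleton $\{i\}$ has probability $x_i-\sum_{j\in S\setminus\{i\}}Y_{ij}$. The empty set receives the remainder. Its first and second moments are those of $(x,Y)$ on $S$.

Each outcome extends to a matching of $k$ cells that contains no other cell of $S$. Indeed, after deleting the lines of the outcome, the remaining grid splits into at least $n-2$ disjoint perfect matchings, and one of them avoids $S$. Thus, on $S$, the point $(x,Y)$ coincides with an average of lifted sub-permutations. □

## 6. Random points on the sphere

Theorem 2 uses specially designed shapes in high dimension. A polynomial gap requires neither.

**Theorem 3** Let $p_1,\dots,p_n,p'_1,\dots,p'_n$ be independent uniform points on the unit sphere of $\mathbb R^3$. Take $k=n$ and $\sigma=n^{-3/2}$ in (1). With probability tending to one,
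$$\mathrm{SDP}\ge c\,n^{5/4},\qquad\mathrm{OPT}\le50\,n\log^5n.$$

Call two compatible cells $(q,r),(s,t)$ *$\delta$-close* if $\|p_q-p_s\|$ and $\|p'_r-p'_t\|$ differ by at most $\delta$. The bound on OPT follows from the next lemma, proved in Appendix D.

**Lemma 5** With probability tending to one, every matching contains at most $20n\log^5n$ unordered pairs that are $(\sigma\log n)$-close.

**Proof of Theorem 3** Compatible pairs that are not $(\sigma\log n)$-close have $W_{ij}\le1/n$. Lemma 5 thus gives $\mathrm{OPT}\le2n+40n\log^5n$.

For the lower bound, let $A$ be the indicator matrix of $\sigma$-closeness. The distance from a fixed point to a uniform one has density $\ell/2$ on $[0,2]$. The following two statements hold with probability tending to one.

*The line sums of $A$ are at most $10$.* Choose $O(1/\sigma)$ intervals of length $4\sigma$ so that every subinterval of $[0,2]$ of length at most $2\sigma$ lies in one of them. A given interval contains eleven of the distances from a given point with probability at most $(4n\sigma)^{11}=O(n^{-11/2})$. There are $O(n^{5/2})$ choices of point and interval. So, in both shapes, no window of length $2\sigma$ contains more than ten distances from one point.

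*The row sums of $A$ lie in $[\sqrt n/10,\,4\sqrt n]$.* Condition on a second shape with the preceding property in which every point has at least $n/2$ others at distance at least $1$. This event has probability tending to one. Given also $p_q$, the row sum at $(q,r)$ is a sum over $s\ne q$ of independent variables in $[0,10]$. Its mean lies between $(n-1)(n/2)\sigma/3\ge\sqrt n/7$ and $2n^2\sigma=2\sqrt n$. Chernoff's inequality and a union bound prove the claim.

Now put $\gamma=n^{-1/4}$ and $G=(I+\gamma A)^2$. This matrix is positive semidefinite and satisfies $G\ge2\gamma A$ entrywise. Its line sums are at most $1+20\gamma+40\gamma^2\sqrt n\le61$.

Let $H$ be the restriction of $G$ to compatible pairs. Then $G-H$ is nonnegative with row sums at most $122$, so $H\succeq-122I$. Lemma 3 gives a feasible $Y\ge(c\gamma/n)A$. Since $W\ge e^{-1}A$,
$$\mathrm{SDP}\ge\frac{c\gamma}{n}\cdot n^2\sqrt n=c\,n^{5/4}.\qquad\square$$

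## 7. Concluding remarks

For nonnegative affinities and $k\le n^{2/3}$, the worst-case gap of QAM-SDP is $k$ up to logarithmic factors, and for no $k$ does it exceed $O(n^{2/3})$. For $k>n^{2/3}$ our bounds do not meet: we obtain $n/\sqrt k$, up to logarithms, from below and $n^{2/3}$ from above. We also do not know the best exponent in three dimensions.

Our examples are asymptotic and use a narrow kernel, so they are consistent with the experiments of [KKBL15]. Some such restriction is necessary. Suppose that (1) has average value $\bar w$ over compatible pairs. Then a random matching gives $\mathrm{OPT}\ge k(k-1)\bar w$, while $\mathrm{SDP}\le k^2$, so the gap is at most $2/\bar w$.

## A. Rounding and splitting

**Proof of Lemma 1** (a) The maximum $\beta$ is attained at two matchings $A,B$ with at most $k$ cells each. Color every line red or blue, independently and uniformly. Keep the cells of $A$ with two red lines and the cells of $B$ with two blue lines. They form a matching with at most $2k$ cells. If there are more than $k$, keep a uniformly random $k$ of them.

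A compatible pair $(i,j)\in A\times B$ survives, with $i$ red and $j$ blue, with probability at least
$$\frac1{16}\cdot\frac{k(k-1)}{2k(2k-1)}\ge\frac1{96}.$$
It then contributes $2W_{ij}$. Hence $\mathrm{OPT}\ge\beta/48$.

(b) For $z\ge0$, let $N_i(z)$ be the sum of the two line sums of $z$ through $i$, plus $\frac1k\sum_jz_j$. The vector $\bar z_i=z_i/N_i(z)$, with $0/0=0$, belongs to $P$.

Let $a$ have independent $\{0,1\}$ entries with means $x_l$, and put $b=\sum_la_ly^l$. Given $a_l=1$, we have $b\ge y^l$, and the conditional means of $a$ and $b$ lie in $2P$. The conditional means of $N_l(a)$ and $N_i(b)$ are therefore at most $6$. The function $(s,t)\mapsto1/(st)$ is convex for $s,t>0$, so Jensen's inequality gives
$$\mathbb E[\bar b_i\bar a_l]\ge x_ly^l_i/36.$$
Multiply by $W_{il}$, sum, and use $\bar b^TW\bar a\le\beta$. □

**Proof of Lemma 2** Consider the compact convex set of matrices $T\ge0$ with $T+T^T=Y$. Each has column sums at most $kx_l$, because $Y\mathbf 1=kx$. It suffices to find one with $\sum_{j\in\lambda}T_{jl}\le x_l$ for all $l$ and $\lambda$.

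If there is none, separation gives weights $\phi(l,\lambda)\ge0$ such that
$$\min_T\sum_{j,l}\Phi(l,j)T_{jl}>\sum_{l,\lambda}\phi(l,\lambda)x_l,\qquad\text{where }\ \Phi(l,j)=\sum_{\lambda\ni j}\phi(l,\lambda).\tag{7}$$
The minimum equals $\frac12\sum_{j,l}Y_{jl}\min\{\Phi(l,j),\Phi(j,l)\}$. Furthermore,
$$\min\{\Phi(l,j),\Phi(j,l)\}\le\sum_{\lambda\ni j,\ \mu\ni l}\min\{\phi(l,\lambda),\phi(j,\mu)\}\le\sum_{\lambda\ni j,\ \mu\ni l}\sqrt{\phi(l,\lambda)\phi(j,\mu)}.$$
Put $f_{\lambda\mu}=\sum_{l\in\mu}\sqrt{\phi(l,\lambda)}\,v_l$. The vectors on a line are orthogonal, and every cell lies on two lines. So the left side of (7) is at most
$$\tfrac12\sum_{\lambda,\mu}\langle f_{\lambda\mu},f_{\mu\lambda}\rangle\le\tfrac12\sum_{\lambda,\mu}\|f_{\lambda\mu}\|^2=\sum_{l,\lambda}\phi(l,\lambda)x_l,$$
a contradiction. □

## B. Completion

**Proof of Lemma 3** We center $H$ while preserving its zero pattern, using a two-factor version of the U-centering of [SR14].

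For an $n\times n$ matrix $B$ with zero diagonal, let $\mathcal E(B)$ be obtained by inserting the diagonal entries
$$\delta_q=\frac{\sum_s(B_{qs}+B_{sq})}{n-2}-\frac{\sum_{s,s'}B_{ss'}}{(n-1)(n-2)}.$$
Let $Q_0=I-J/n$. Direct substitution shows that $Q_0\mathcal E(B)Q_0$ has zero diagonal. If the absolute row and column sums of $B$ are at most $D'$, then $|\delta_q|\le7D'/n$.

Apply the linear map $\mathcal E$ to $H_{(q,r),(s,t)}$ first in the indices $(q,s)$ and then in $(r,t)$. Call the result $H^+$. It equals $H$ on compatible pairs, and all its other entries are $O(D/n)$. Consequently $\|H^+-H\|=O(D)$. Also, the sum of the absolute entries of $H^+$ over any one of the four indices is $O(D)$.

Put $Q=Q_0\otimes Q_0$, the projection onto vectors with zero line sums, and let $Z=QH^+Q$. This matrix is symmetric, has zero line sums, and vanishes when $q=s$ or $r=t$. The difference $Z-H^+$ is a signed sum of fifteen terms, each of which averages $H^+$ over at least one index. Hence
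$$|Z_{ij}-H_{ij}|\le CD/n\ \text{ for compatible }i,j,\qquad Z\succeq-(\Lambda+CD)Q.\tag{8}$$

Let $Y^0$ be the mean of $[X][X]^T$ for uniform $X\in\Pi_n^k$. Explicitly,
$$Y^0=uI+u\alpha\,(J-I)\otimes(J-I),\qquad\alpha=\frac{k-1}{(n-1)^2}\in[u/2,\,2u].$$
With $x=u\mathbf 1$, the matrix $Y^0-xx^T$ is a covariance matrix. The range of $Q$ consists of eigenvectors of it with eigenvalue $u(1+\alpha)$. Thus $Y^0-xx^T\succeq uQ$.

Set $Y=Y^0+\varepsilon uZ$. For small $c_0$ we have $\varepsilon(\Lambda+CD)\le1$ and $\varepsilon CD/n\le\alpha$. By (8), $Y\succeq xx^T$, and on compatible pairs
$$\varepsilon uH_{ij}\le Y_{ij}\le\varepsilon uH_{ij}+2u\alpha.$$
The diagonal, the conflicting entries and the line sums of $Y$ are those of $Y^0$. Lastly, $Y_{ij}\le u$ because $Y$ is positive semidefinite with diagonal $u$. All assertions follow. □

## C. Random colors

We use the following consequence of the matrix Chernoff inequality [Tro12]. Let $S_1,S_2,\dots$ be finitely many independent positive semidefinite random matrices of order at most $n^2$, with $\|S_j\|\le\nu$. Then, with probability at least $1-n^{-10}$,
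$$\Big\|\sum_jS_j\Big\|\le C\Big(\Big\|\sum_j\mathbb ES_j\Big\|+\nu\log n\Big).\tag{9}$$

**Proof of Lemma 4** (1) Fix an index and a color. By (I), the expected number of $h$-subsets of its occurrences is at most $\binom nhK^{-h}$. The probability of $D$ or more occurrences is therefore at most
$$\binom nhK^{-h}\Big/\binom Dh\le\Big(\frac{n}{K(D-h)}\Big)^h\le(k/K)^h\le n^{-8}.$$
There are $2nK\le8n^{5/2}$ choices in the two shapes.

(2) For each color $\gamma$, let $B_\gamma$ be the $L\times R$ matrix with entries $\mathbf 1[\chi'(r,t)=\gamma]-1/K$. Then $\sum_\gamma B_\gamma=0$, and
$$\sum_\gamma B_\gamma B_\gamma^T=\sum_{t\in R}\Big(\mathbf 1[\chi'(r,t)=\chi'(r',t)]-\frac1K\Big)_{r,r'\in L}.$$
Given $(\xi'_r)_{r\in L}$, the summands on the right are independent and positive semidefinite. Each has norm at most $n$ and, by (I), mean $(1-1/K)I$. Apply (9), and repeat with $L$ and $R$ exchanged. With probability at least $1-2n^{-10}$,
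$$\Big\|\sum_\gamma B_\gamma B_\gamma^T\Big\|\le\Gamma,\qquad\Big\|\sum_\gamma B_\gamma^TB_\gamma\Big\|\le\Gamma,\qquad\text{where }\Gamma=Cn\log n.$$

Condition on such a $\chi'$ and on $(\xi_q)_{q\in L}$. The $(q,s)$ block of $M-J/K$ is $B_{\chi(q,s)}$. Its block columns $N_s$, $s\in R$, are independent, and (I) gives
$$\mathbb E\,N_sN_s^T=I\otimes\frac1K\sum_\gamma B_\gamma B_\gamma^T.$$
If no color occurs more than $D$ times at $s$, then
$$\|N_s\|^2=\Big\|\sum_qB_{\chi(q,s)}^TB_{\chi(q,s)}\Big\|\le D\Gamma.$$
Replace $N_s$ by zero when some color occurs more often. This preserves independence, can only decrease $\mathbb E\,N_sN_s^T$ in the semidefinite order, and changes nothing when (1) holds. Now (9) gives
$$\|M-J/K\|^2\le C\big(n\Gamma/K+D\Gamma\log n\big)\le CDn\log^2n.$$

(3) Condition on $\chi'$. If (3) fails, repeatedly deleting cells of small degree leaves a matching of $m\le k$ cells whose agreement graph has minimum degree at least $2h$. In a random ordering of these cells, each has at least $h$ earlier neighbors with probability at least $1/2$. Some ordering therefore has $\lceil m/2\rceil$ such cells.

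There are at most $n^{2m}$ ordered matchings and at most $2^m$ choices for the positions of these cells. For each of them there are at most $k^h$ choices of $h$ earlier neighbors. Fix all these choices, and expose the vectors $\xi_q$ in the order of the cells, whose rows are distinct. By (I), each designated cell agrees with its designated neighbors with conditional probability at most $K^{-h}$. The total probability is at most
$$\sum_{m>2h}(2n^2)^m(k/K)^{hm/2}\le\sum_{m>2h}(2n^{-2})^m\le n^{-10}.$$

The failure probabilities in the three parts sum to less than $n^{-3}$ for large $n$. □

## D. Matchings on the sphere

**Proof of Lemma 5** Here "close" means $(\sigma\log n)$-close. Put $\eta=2\sigma\log n$. Close cells satisfy $|\langle p_q,p_s\rangle-\langle p'_r,p'_t\rangle|\le\eta$.

*Two simultaneous coincidences.* Fix two pairs $(a,b)$ and $(a',b')$ of non-parallel unit vectors. Let $p,p'$ be independent uniform points. We claim that
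$$\Pr\big[\,|\langle p,a\rangle-\langle p',a'\rangle|\le\eta,\ |\langle p,b\rangle-\langle p',b'\rangle|\le\eta\,\big]\le C\eta^2\log n\,\Big(\frac1{\|a\times b\|}+\frac1{\|a'\times b'\|}\Big).\tag{10}$$
The variable $\nu=|\langle p,a\times b\rangle|/\|a\times b\|$ is uniform on $[0,1]$. Define $\nu'$ likewise. The map $p\mapsto(\langle p,a\rangle,\langle p,b\rangle)$ is at most two-to-one, with Jacobian $\|a\times b\|\nu$.

Given $p'$, the event in (10) requires the image of $p$ to lie in a square of side $2\eta$. Its intersection with $\{\nu\ge\nu'\}$ thus has conditional probability at most $\min\{1,\eta^2/(\|a\times b\|\nu')\}$. Integrating over $\nu'$ gives at most $(1+2\log(1/\eta))\,\eta^2/\|a\times b\|$. The case $\nu'\ge\nu$ is symmetric, which proves (10).

*Nearly parallel points.* With probability tending to one,
$$\sum_{s\ne q}\frac1{\|p_q\times p_s\|}\le n\log n\quad\text{for all }q,\tag{11}$$
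and likewise for the second shape. To see this, condition on $p_q$. The summands are independent, and each exceeds $\ell\ge1$ with probability at most $\ell^{-2}$. With probability $1-O(\log^{-2}n)$, no summand for any $q$ exceeds $n\log n$. After truncation at that level, each has mean at most $2$ and variance $O(\log n)$. Chebyshev's inequality bounds the failure probability for one $q$ by $O(1/(n\log n))$, and a union bound gives (11).

Call a matching $V$ *regular* if
$$\sum_{\{(q,r),(s,t)\}\subset V}\Big(\frac1{\|p_q\times p_s\|}+\frac1{\|p'_r\times p'_t\|}\Big)\le2|V|\,n\log n.$$
Regularity depends only on the points used by $V$. When (11) holds in both shapes, every matching is regular.

*A small set of anchors.* Put $\theta=\log^{-5}n$. Suppose that some matching has more than $20n/\theta$ close pairs. Then it contains $m$ cells whose closeness graph has minimum degree at least $20/\theta$.

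Place each of these cells in a set $V$ independently with probability $\theta$. For large $n$, Chebyshev's inequality shows that a given cell lies in $V$, or has fewer than two neighbors in $V$, with probability at most $1/8$. By Markov's inequality, some outcome has $|V|\le4\theta m$ and at most $m/2$ such cells. With $w=\lceil m/2\rceil$, we obtain disjoint sets $V,U$ with the following properties:

- $V\cup U$ is a matching, $|U|=w$, and $|V|\le8\theta w$;
- every cell of $U$ is close to two cells of $V$.

*The union bound.* Fix $V,U$ with the first property, and condition on the points of $V$, assuming that $V$ is regular. The cells of $U$ use distinct points that have not been exposed, so they behave independently. By (10), each is close to two cells of $V$ with probability at most
$$C\eta^2\log n\cdot\theta w\,n\log n\le C\theta w\,n^{-2}\log^4n.$$
There are at most $2n^{16\theta w}$ choices of $V$ and at most $(en^2/w)^w$ choices of $U$. Since $n^{16\theta}=O(1)$, the probability that such a pair exists with $V$ regular is at most
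$$\sum_{w\ge1}2\big(C\theta\log^4n\big)^w=O(1/\log n).$$
Together with (11), this proves the lemma. □
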